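# Beyond the Duplication Penalty: Throughput and the Price of Censorship under Concurrent Proposers

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ proposers build a block together, the transaction fee mechanism (TFM) determines both the capacity lost to duplicates and the cost of censorship. Saraf, Kaklamanis, Wadhwa and Elsheimy solved the proposers' game for a class of TFMs, and found by simulation that the *duplication-penalizing* TFM (DP) beats two alternatives. We study the whole design space in their model: a shared mempool, exogenous tips, non-colluding proposers and, unless stated otherwise, symmetric equilibria.

We prove that DP is optimal on every mempool among admissible linear TFMs under which including a transaction never lowers a proposer's pay. This holds for throughput, and for economic censorship resistance (eCR) against full censorship. However, every TFM in this class has worst-case throughput at most $2/n$.

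We then consider all TFMs that settle each transaction separately out of its own tip. For these we determine the trade-off between worst-case throughput and the eCR of a top bidder, up to one transaction per block. With eCR linear in $n$, the best throughput is $(1+o(1))/\ln n$.

Finally, we break this barrier by pooling fees across transactions, without deposits or subsidies. Our pooled TFM has throughput at least $1/4$ on every mempool, and fully censoring any transaction costs at least as much as under DP. A variant retains a fraction $a$ of that cost and has throughput $1-1/e-O(a)$ in every Nash equilibrium, symmetric or not. The constant $1-1/e$ is optimal as $n\to\infty$.

## 1 Introduction

A lone block proposer will drop a transaction for any bribe above its tip. With multiple concurrent proposers, a censor has to pay all of them. The drawback is that independent proposers are drawn to the same high tips, and every duplicate displaces another transaction.

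**The duplication penalty.** Saraf et al. [1] model this tension as a game. Their main theorem gives a unique symmetric equilibrium for each *admissible* TFM, and from it they derive the price of an unconditional bribe. Their simulations favor DP, which pays a tip only to a sole includer. The simulations also show throughput leveling off while eCR grows linearly in $n$. They leave open whether DP is optimal in some family of TFMs, what upper bounds hold for censorship resistance, and how conditional bribes change the picture.

The observed plateau depends on the tip distribution. Take 50 proposers and a block of 200 slots. Suppose that 40 transactions offer a common tip that is 200 times any other. Under DP the proposers include only those 40, so the throughput is at most $0.2$. This leads to our question:

> *Can a TFM make censorship of high-tip transactions cost linear in $n$, while keeping throughput constant on every mempool?*

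### 1.1 Main contributions

For censorship probabilities above $1/e$, the answer is yes, but only if the TFM links the payments for different transactions. We obtain four results.

1. **General bribes (Theorem 1).** We extend the equilibrium theorem of [1] to TFMs under which proposers may leave slots empty. We show that its bribe formula is optimal among all anonymous contracts on the target transaction, including bribes conditional on success.

2. **Where DP is optimal (Theorem 2).** Among admissible, linear, monotone TFMs (Definition 1), DP has the highest throughput on every mempool. Against full censorship it also gives every transaction the highest eCR. For partial censorship this holds up to an explicit error term, and exact dominance fails.

3. **The trade-off without pooling (Theorem 3).** For all per-transaction TFMs, including nonlinear and inadmissible ones, we find the best worst-case throughput at each level of top-bidder eCR. The bounds match up to $1/B$, where $B$ is the block size. The TFMs attaining them pay proposers who did *not* include a transaction.

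4. **A pooled TFM (Theorem 4).** We fine duplicates out of each proposer's share of a common pool. This gives constant throughput while retaining DP's cost of full censorship. It also gives bounds for asymmetric equilibria and for arbitrary bribery contracts.

| TFMs | Worst-case throughput | Cost of full censorship |
|---|---|---|
| Monotone per-transaction, including the three in [1] | at most $2/n$ | |
| Best per-transaction | $(1+o(1))/\ln n$ | top-bidder eCR at least $\gamma n$, for fixed $\gamma>0$ |
| Pooled, $a=1$ | at least $1/4$ | at least that of DP |
| Pooled, $a<1$ | at least $1-1/e-O(\frac{a}{1-a})$ | at least $a$ times that of DP |

The last two rows compare the adversary's expenditure. The pooled TFM always charges the tip, whereas DP waives it for duplicates. So the *ratio* eCR can still be larger under DP (Remark 2).

## 2 Related Work

**Transaction selection games.** Threshold equilibria for concurrent block producers go back to Lewenberg, Sompolinsky and Zohar [2]. Müller and Reiffers-Masson [3] compare two fee rules numerically. Collet and Korman [4] prove that rewarding only sole visitors maximizes *value-weighted* coverage among symmetric strategies. Their theorem is the closest precedent for Theorem 2, which concerns the unweighted count and eCR.

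**Transaction fee mechanisms.** Garimidi, Heimbach and Roughgarden [5] show that sharing all tips equally secures a $1-1/e$ fraction of the optimal welfare. That guarantee is also value-weighted, and the same rule has worst-case throughput at most $2/n$. Milionis and Babel [6] let users choose their bids and recipients. They show that split and exclusive rewards can cause heavy duplication, while charging for each copy is efficient in large markets. They do not study censorship. The idea of computing an agent's rebate without using that agent's action, which our pool uses, comes from Bailey [7] and Cavallo [8].

**Bribery.** Fox, Pai and Resnick [9] introduced tips that depend on the number of includers, of which DP is the extreme case. Stouka, Ma and Thiery [10] design multi-proposer TFMs against a briber. In a different model, Bahrani, Neuder and Weinberg [11] procure a single proof from partly Byzantine suppliers. They too find a logarithmic loss, which negative payments can reduce. All of our net payments are non-negative.

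## 3 Model and Definitions

We follow [1]. There are $n\ge2$ proposers and a shared mempool of $m$ transactions with tips $t_i>0$. The proposers simultaneously choose sub-blocks of at most $\ell$ transactions, where $m>\ell$ and $B=n\ell$. The block $U$ is the union of the sub-blocks, and the *throughput* is $\mathbb E|U|/\min(B,m)$. Throughput always refers to the game without bribes.

A TFM treats proposers symmetrically. It charges each included transaction at most its tip, on top of a burnt base fee $\beta\ge0$. It makes non-negative payments to the proposers, totaling at most the charges. A symmetric equilibrium always exists [12], and $p_i$ denotes the probability that a given proposer includes $i$. We write

$$H(p)=1-(1-p)^n,\qquad \theta(p)=\frac{H(p)}{np}.$$

The function $H$ is concave and $\theta$ is decreasing.

**Definition 1 (per-transaction TFM).** A TFM is *per-transaction* if each transaction funds its own payments, and its charge and these payments depend only on its tip and on who includes it. If $k$ other proposers include a transaction with tip $t$, a proposer receives $T^{\rm in}(t,k)$ for including it and $T^{\rm out}(t,k)$ for omitting it, with $T^{\rm out}(t,0)=0$.

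Let $v^{\rm in}(t,p)$ and $v^{\rm out}(t,p)$ be the expectations of these payments for $k\sim\mathrm{Bin}(n-1,p)$. The marginal payoff is $u=v^{\rm in}-v^{\rm out}$. Such a TFM is

- *admissible* if $u(t,p)$ is strictly decreasing in $p$;
- *monotone* if $T^{\rm in}\ge T^{\rm out}$;
- *linear* if $T^{\rm in}(t,k)-T^{\rm out}(t,k)=t\,r_k$ for constants $r_k$.

DP pays the tip to a sole includer and otherwise charges nothing, so $u(t,p)=t(1-p)^{n-1}$. The other TFMs in [1] split the tip among the includers (*even-split*) or among all proposers (*collective*). All three are admissible, monotone and linear.

The adversary wants a target $c$ to be absent with probability at least $s\in(0,1]$. In a symmetric profile this means $p_c\le p^*:=1-s^{1/n}$. We call $s=1$ *full censorship*.

**Definition 2 (bribery cost and eCR).** A *target contract* pays each proposer a non-negative amount, determined by whether she includes $c$ and by how many others do. The *bribery cost* $C_c$ is the infimum of the adversary's expected expenditure, over target contracts and their symmetric equilibria with $p_c\le p^*$.

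The *eCR* of $c$ is $C_c/(\beta+P_c)$, where $P_c$ is its expected charge conditional on inclusion, in an equilibrium without bribes. The eCR is $0$ if $C_c=0$.

Transactions with low tips can be censored for free. For our impossibility result we therefore ask only that an overwhelming bidder be protected.

**Definition 3 (worst-case measures).** The *worst-case throughput* of a TFM is the infimum of its throughput over mempools and symmetric equilibria.

Consider the mempool with one tip $t$ and $B$ tips $\varepsilon$. Take the infimum, over symmetric equilibria, of the eCR of the first transaction, and let $\eta(t)$ be its lower limit as $\varepsilon\to0$. The *top-bidder eCR* is $\sup_t\eta(t)$.

Taking $m=B$ and using the concavity of $H$ shows that no TFM has worst-case throughput above $1-(1-1/n)^n$. This tends to $1-1/e$.

## 4 Equilibria and the Price of General Bribes

The analysis in [1] uses full sub-blocks. Our TFMs can have negative marginal payoffs, so we must allow empty slots.

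**Property 1 (thresholds).** *Suppose a proposer's expected payoff from a sub-block $S$ is a constant plus $\sum_{i\in S}u_i$. A strategy with marginals $\mathbf p$ is a best response if and only if some $\lambda\ge0$ satisfies:*

1. *$u_i\ge\lambda$ whenever $p_i>0$;*
2. *$u_i\le\lambda$ whenever $p_i<1$;*
3. *$\sum_ip_i=\ell$ if $\lambda>0$.*

*Moreover, take continuous functions $u_i(p_i)$, caps $h_i\in(0,1]$ and a real capacity $L>0$. Then some feasible $\mathbf p$ and some $\lambda\ge0$ satisfy these conditions with $h_i$ and $L$ in place of $1$ and $\ell$.*

*Proof.* The polytope $\{\mathbf p\in[0,1]^m:\sum p_i\le\ell\}$ has integral vertices, so it is exactly the set of achievable marginals. Conditions 1–3 are complementary slackness for maximizing $\sum u_ip_i$ over it. For the last claim, apply Kakutani's theorem to the map that sends $\mathbf p$ to the maximizers of $\sum u_i(p_i)p_i'$ over the capped polytope. ∎

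**Setup.** For an admissible TFM, let $f_i$ be the inverse of $u(t_i,\cdot)$, extended by $1$ below its range and by $0$ above. Conditions 1 and 2 say that $p_i=f_i(\lambda)$. Define

$$\lambda_{-c}=\sup\Big(\{0\}\cup\Big\{\lambda>0:\sum_{i\ne c}f_i(\lambda)\ge\ell-p^*\Big\}\Big).$$

This is the threshold in the cut-and-paste method of [1]. For DP we denote it by $\mu_{-c}$.

**Theorem 1 (price of general bribes).** *An admissible TFM has unique symmetric equilibrium marginals, with or without an unconditional bribe. The bribery cost over all target contracts is*

$$C_c=n\,s^{1/n}\big(u(t_c,p^*)-\lambda_{-c}\big)^+,$$

*and an unconditional bribe attains it.*

*Proof.* **Uniqueness.** Equal thresholds give equal marginals. If two equilibria have thresholds $\lambda<\lambda'$, then $p_i'\le p_i$ for all $i$ and $\sum p_i'=\ell\ge\sum p_i$. So they coincide. An unconditional bribe only shifts $u(t_c,\cdot)$ by a constant, so the same argument applies.

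**Lower bound.** Take a target contract and a symmetric equilibrium with $p_c\le p^*$ and threshold $\lambda$. If $\lambda>0$, then $\sum_{i\ne c}f_i(\lambda)\ge\ell-p^*$. Hence $\lambda\le\lambda_{-c}$ in all cases. Let $w$ be a proposer's expected bribe when she omits $c$. Her bribe when she includes it is non-negative, so condition 2 gives

$$w\ge u(t_c,p_c)-\lambda_{-c}\ge u(t_c,p^*)-\lambda_{-c}.\tag{1}$$

The expenditure is at least $n(1-p_c)w\ge ns^{1/n}w$.

**Upper bound.** Offer $b=(u(t_c,p^*)-\lambda_{-c})^+$ for omitting $c$. If $p_c>p^*$, then $\lambda\le u(t_c,p_c)-b<\lambda_{-c}$. This forces $\sum_{i\ne c}p_i\ge\ell-p^*$, which exceeds the capacity. So $p_c\le p^*$. If $b>0$, then (1) with $w=b$ forces $p_c=p^*$. In either case the expenditure is $ns^{1/n}b$. ∎

In particular,

$$C_c^{\rm DP}=n\big(s\,t_c-s^{1/n}\mu_{-c}\big)^+.$$

## 5 Where the Duplication-Penalizing TFM Is Optimal

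**Theorem 2 (optimality of DP).** *Let $T$ be admissible, linear and monotone. On every mempool:*

*(a) the throughput of $T$ is at most that of DP;*

*(b) a transaction that DP never includes has eCR zero under both TFMs, and every other transaction $c$ satisfies*

$$\mathrm{eCR}^T_c\le\frac{C_c^{\rm DP}+n(1-s)t_c}{\beta+P_c^{\rm DP}}.$$

*For $s=1$, the right side equals $\mathrm{eCR}_c^{\rm DP}$.*

*Proof.* Write $u(t,p)=t\,g(p)$. Admissibility and monotonicity give $0<r_0\le1$. For $p<1$,

$$g(p)=(1-p)^{n-1}\rho(p),\qquad \rho(p)=\sum_k\binom{n-1}{k}r_k\Big(\frac p{1-p}\Big)^k,$$

and $\rho\ge r_0$ is non-decreasing. Let $(\mathbf p,\lambda)$ and $(\mathbf q,\mu)$ be the equilibria of $T$ and DP. Some $p_i$ is below $1$ and so has positive marginal payoff, which gives $\lambda>0$. Likewise $\mu>0$. Thus both vectors sum to $\ell$, and every $q_i<1$.

**Single crossing.** Suppose $p_i<q_i$ and $p_j>q_j$. Then

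$$\lambda\ge t_ig(p_i)>\rho(p_i)\,t_i(1-q_i)^{n-1}=\rho(p_i)\mu\ge r_0\mu.\tag{2}$$

If $p_j<1$, then similarly $\lambda\le t_jg(p_j)<\rho(p_j)\mu$. So $p_i<p_j$, whether or not $p_j=1$. Now $t_ig(p_i)\le\lambda\le t_jg(p_j)$ gives $t_i<t_j$, and therefore $q_i\le q_j$.

**Throughput.** By single crossing, there is a $\bar q$ with $q_i\le\bar q$ whenever $p_i<q_i$, and $q_i\ge\bar q$ whenever $p_i>q_i$. Concavity gives

$$\sum_i\big(H(p_i)-H(q_i)\big)\le\sum_iH'(q_i)(p_i-q_i)\le H'(\bar q)\sum_i(p_i-q_i)=0.$$

**Charges.** If $q_c=0$, then single crossing forces $p_c=0$, and both eCRs vanish. If $p_c=0$, the inequality in (b) is trivial. So let $p_c,q_c>0$. Charges cover payments, and hence

$$P_c^T\ge\frac{t_cg(p_c)}{\theta(p_c)},\qquad P_c^{\rm DP}=\frac{t_c(1-q_c)^{n-1}}{\theta(q_c)}=\frac{\mu}{\theta(q_c)}.$$

If $p_c\le q_c$, then $P_c^T\ge r_0P_c^{\rm DP}$, because $(1-p)^{n-1}/\theta(p)=n/\sum_{k=0}^{n-1}(1-p)^{-k}$ is decreasing. If $p_c>q_c$, then some $i$ has $p_i<q_i$, and (2) gives $P_c^T\ge\lambda/\theta(p_c)\ge r_0\mu/\theta(q_c)$. In both cases $\beta+P_c^T\ge r_0(\beta+P_c^{\rm DP})$.

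**Bribes.** Since $g(p)\ge r_0(1-p)^{n-1}$, we have $\lambda_{-c}\ge r_0\mu_{-c}$. Also $g(p^*)\le r_0$. By Theorem 1,

$$C_c^T\le r_0\,ns^{1/n}(t_c-\mu_{-c})^+\le r_0\big(C_c^{\rm DP}+n(1-s)t_c\big).$$

Dividing by the bound on $\beta+P_c^T$ proves (b). ∎

**Example 1 (exact dominance fails for every $s<1$).** Let $n=2$, $\ell=1$, $m>1/p^*$ and $z=(1-p^*)/(m-1)$, so that $z<p^*$. Set $t_1=(1-z)/(1-p^*)$ and let all other tips be $1$. The equilibrium of DP is $(p^*,z,\dots,z)$, so every bribery cost is zero. Under even-split, the bribe for transaction 1 is $t_1(1-p^*/2)-(1-z/2)$. This is positive, because $(1-p/2)/(1-p)$ is increasing.

## 6 The Trade-off for Per-Transaction TFMs

We now drop all three assumptions of Theorem 2. For $p^*<p<1$, define

$$E_s(p)=(1-p^*)\,H(p)\left[\Big(\frac{1-p^*}{1-p}\Big)^{n-1}-\Big(\frac{p^*}{p}\Big)^{n-1}\right].$$

This is strictly increasing. Set $E_s(p)=0$ for $p\le p^*$, and $E_s(1)=\infty$.

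**Theorem 3 (the trade-off).** *Let $1/n\le p<1$ and $p>p^*$.*

*(a) Every per-transaction TFM with top-bidder eCR at least $E_s(p)$ has worst-case throughput at most $\theta(p)+1/B$.*

*(b) Some admissible linear TFM has top-bidder eCR $E_s(p)$ and worst-case throughput at least $\theta(p)$.*

For $s=1$ and $p=y/n$, the pair $(\theta,E_1)$ tends to $\big((1-e^{-y})/y,\ e^y-1\big)$ as $n\to\infty$.

### 6.1 The Upper Bound

Fix a per-transaction TFM and a tip $t$. Let $\bar p$ be the smallest zero of $u(t,\cdot)$ in $[0,1]$, or $1$ if there is none. This one number limits both objectives.

**Lemma 1.** *We have $\eta(t)\le E_s(\bar p)$. If $\bar p>0$, the worst-case throughput is at most $\theta(\bar p)+1/B$.*

*Proof.* If $\bar p=0$, then $u(t,0)=0$. Any equilibrium of the other transactions then remains one with $p_c=0$, so $\eta(t)=0$. Assume $\bar p>0$, so that $u(t,\cdot)>0$ on $[0,\bar p)$.

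**Throughput.** Let $W=\lfloor\ell/\bar p\rfloor+1$, so that $\ell/W<\bar p$. Take $W$ tips $t$ and $B$ tips $\varepsilon<u(t,\ell/W)$. A small transaction has marginal payoff at most $\varepsilon$. It is therefore an equilibrium to include each large transaction with probability $\ell/W$ and no small one. The throughput is at most $WH(\bar p)/B\le\theta(\bar p)+1/B$.

**The user's charge.** The bound on $\eta(t)$ is trivial for $\bar p=1$, so let $\bar p<1$. In the mempool of Definition 3, apply Property 1 with the cap $\bar p$ on the top bidder $c$. Since $u(t,\bar p)=0\le\lambda$, the result is an equilibrium of the uncapped game.

If $\lambda>0$, the sub-blocks are full and some small transaction is used. So $\lambda\le\varepsilon$ in all cases. It follows that $u(t,p_c)\le\varepsilon$, and $p_c\to\bar p$ as $\varepsilon\to0$.

Let $v=v^{\rm in}(t,\bar p)=v^{\rm out}(t,\bar p)$. This is positive, because $v\ge(1-\bar p)^{n-1}u(t,0)$. Charges cover payments, so

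$$P_c\ge\frac{n\big[p_cv^{\rm in}(t,p_c)+(1-p_c)v^{\rm out}(t,p_c)\big]}{H(p_c)}\longrightarrow\frac{nv}{H(\bar p)}.\tag{3}$$

**The bribe.** If $\bar p\le p^*$, this equilibrium already has $p_c\le p^*$, and $C_c=0$. Otherwise, apply Property 1 to the small transactions with capacity $\ell-p^*$, obtaining a threshold $\lambda'\le\varepsilon$. For small $\varepsilon$, the unconditional bribe $u(t,p^*)-\lambda'$ is positive and supports an equilibrium with $p_c=p^*$. Hence $C_c\le n(1-p^*)u(t,p^*)$.

For each $k$, the ratio of the $\mathrm{Bin}(n-1,p^*)$ and $\mathrm{Bin}(n-1,\bar p)$ probabilities of $k$ lies between $(p^*/\bar p)^{n-1}$ and $((1-p^*)/(1-\bar p))^{n-1}$. Payments are non-negative, so

$$v^{\rm in}(t,p^*)\le v\Big(\frac{1-p^*}{1-\bar p}\Big)^{n-1},\qquad v^{\rm out}(t,p^*)\ge v\Big(\frac{p^*}{\bar p}\Big)^{n-1}.\tag{4}$$

Combining the bound on $C_c$ with (3) and (4) gives $\eta(t)\le E_s(\bar p)$. ∎

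*Proof of Theorem 3(a).* For each $p'\in(p^*,p)$, some tip has $\eta(t)>E_s(p')$. By Lemma 1 this tip has $\bar p>p'$, so the worst-case throughput is at most $\theta(p')+1/B$. Let $p'\to p$. ∎

### 6.2 Dividends Attain the Bound

A *dividend TFM* has parameters $\alpha,\delta>0$ with $\alpha+(n-1)\delta=1$, and $\kappa\in\{1,\dots,n-1\}$. A sole includer receives $\alpha t$, and includers of a duplicate receive nothing. Each non-includer receives $\delta t$ if at least $\kappa$ proposers include the transaction. The user is charged the sum of these payments, which is at most $t$. The marginal payoff

$$u(t,z)=t\big(\alpha(1-z)^{n-1}-\delta\Pr[\mathrm{Bin}(n-1,z)\ge\kappa]\big)$$

is strictly decreasing in $z$.

*Proof of Theorem 3(b).* Choose $\alpha/\delta$ so that $u(t,p)=0$. In equilibrium every $p_i\le p$. If $\lambda>0$, the sub-blocks are full and

$$\mathbb E|U|=\sum_inp_i\,\theta(p_i)\ge B\,\theta(p).$$

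If $\lambda=0$, then every $p_i=p$, and $\mathbb E|U|=mH(p)\ge m\,\theta(p)$ since $np\ge1$. Either way the throughput is at least $\theta(p)$.

In the mempool of Definition 3, both $\lambda$ and $\lambda_{-c}$ are at most $\varepsilon$. So $p_c\to p$, and Theorem 1 gives $C_c\to n(1-p^*)u(t,p^*)$. The inequality in (3) is an equality. For $\kappa=n-1$, both inequalities in (4) are equalities too. Finally, $v$ is proportional to $t$, so the effect of $\beta$ vanishes as $t\to\infty$. The top-bidder eCR is therefore $E_s(p)$. ∎

**Remark 1 (a simpler rule).** The choice $\kappa=n-1$ can make $\alpha$ exponentially small. The choice $\kappa=1$ has the same throughput guarantee and loses little eCR. With $x=(1-p)^{n-1}=\delta/(\alpha+\delta)$, the same calculation gives top-bidder eCR

$$\frac{H(p)(s-xs^{1/n})}{x(1-x)}\ge\frac{sH(p)}x-(1-s)\ge E_s(p)-(1-s).$$

The first inequality uses $H(p)/(1-x)\le n/(n-1)$ and $s^{1/n}-s\le(1-1/n)(1-s)$. For $x=1/n$, this rule pays half of the tip to a sole includer and divides the other half among the remaining proposers.

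**Corollary 1.** *Every monotone per-transaction TFM has worst-case throughput at most $1/n+1/B$. For fixed $s$ and $\gamma>0$, the best worst-case throughput of a per-transaction TFM with top-bidder eCR at least $\gamma n$ is $(1+o(1))/\ln n$.*

*Proof.* For a monotone TFM, $u(t,p)\ge(1-p)^{n-1}u(t,0)$. If $u(t,0)>0$ for some $t$, then $\bar p=1$ and Lemma 1 applies. Otherwise, empty sub-blocks form an equilibrium.

For the second claim, fix $\xi\in(0,1)$ and take $p=(1\pm\xi)(\ln n)/n$. Then $E_s(p)=n^{1\pm\xi+o(1)}$ and $\theta(p)\sim1/((1\pm\xi)\ln n)$. Apply the two parts of Theorem 3, use $1/B\le1/n$, and let $\xi\to0$. ∎

## 7 A Pooled TFM

A per-transaction TFM can deter duplication only by withholding a dividend, and the dividends of a transaction share a single tip. A proposer's income from the *whole block* can secure much larger fines.

### 7.1 The Mechanism

Fix $a\in(0,1]$. For $k\in\{1,2\}$, let $R_j^{(k)}$ be the total tip of the transactions included by at least $k$ proposers other than $j$. Define

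$$\Pi_j=(1-a)R_j^{(1)}+aR_j^{(2)}.$$

The *pooled TFM* charges every included transaction its tip. Proposer $j$

1. receives a share $\Pi_j/n$;
2. receives $a\,t_i$ for each transaction $i$ that only she includes;
3. is fined $F_{ji}=\min\{a\,t_i/(e-1),\ \Pi_j/B\}$ for each transaction $i$ that both she and another proposer include.

Whatever remains is burnt.

Her fines total at most $\ell\,\Pi_j/B=\Pi_j/n$, so her net payment is non-negative. Each $\Pi_j$ is at most the total charge minus all rewards in step 2, so the charges cover the payments. Since $\Pi_j$ does not depend on her sub-block, her payoff is additive and Property 1 applies. For the same reason, she cannot profit by padding her sub-block with transactions of her own.

Let $\bar t$ be the sum of the $\min(B,m)$ highest tips, divided by $B$.

**Theorem 4 (pooling).** *For every $n\ge2$ and every mempool, the pooled TFM has the following properties.*

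*(a) Every symmetric equilibrium has throughput at least $1/4$.*

*(b) If $a<1$, every Nash equilibrium has throughput at least*
$$1-\frac1e-\frac{2a}{3(1-a)},$$
*and every symmetric equilibrium has throughput at least*
$$1-\frac1e-\frac n{n-1}\cdot\frac a{6(1-a)}.$$

*(c) Every transaction satisfies*
$$C_c\ge a\Big(C_c^{\rm DP}-\frac{n(1-s)}{e-1}\,t_c\Big).$$

*(d) Suppose the adversary offers arbitrary non-negative payments, which may be personalized and may depend on all sub-blocks. In any Nash equilibrium that censors $c$ with probability at least $s$, its expected expenditure is at least*
$$a\,n\Big(\frac{es-1}{e-1}\,t_c-\bar t\Big).$$

For example, $a=1/2$ and $n=50$ give throughput above $0.46$ in every symmetric equilibrium of every mempool.

### 7.2 Throughput

**Setup.** Fix a Nash equilibrium without bribes. Let $p_{ji}$ be the probability that $j$ includes $i$, and let $x_{ji}=\prod_{h\ne j}(1-p_{hi})$. Her marginal payoff is

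$$u_{ji}=a\,t_ix_{ji}-\mathbb E\big[F_{ji}\,\mathbf 1\{\text{another proposer includes }i\}\big].$$

Bounding the fine by $0$ and by $at_i/(e-1)$ gives

$$a\,t_i\,\frac{ex_{ji}-1}{e-1}\le u_{ji}\le a\,t_ix_{ji}.\tag{5}$$

Suppose some proposer $j$ has threshold $0$. Then each $i$ has $p_{ji}=1$ or $u_{ji}\le0$, and in the latter case $x_{ji}\le1/e$. Every transaction is then included with probability at least $1-1/e$, which proves (a) and (b). So we may assume that all sub-blocks are full: $\sum_{j,i}p_{ji}=B$.

The next lemma shows that a transaction can be heavily duplicated only if it supplies a large part of the pool. Let $A_{ji}^{(k)}$ be the event that at least $k$ proposers other than $j$ include $i$. Define

$$\omega_{ji}^{(k)}=\mathbb E\Big[\mathbf 1_{A_{ji}^{(k)}}\ \frac{t_i}{R_j^{(k)}}\Big],$$

where the integrand is zero outside the event. By the definition of $R_j^{(k)}$,

$$\sum_i\omega_{ji}^{(k)}\le1.\tag{6}$$

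Put $\gamma_1=1-a$ and $\gamma_2=1$, so that $\Pi_j\ge\gamma_kR_j^{(k)}$.

**Lemma 2.** *Suppose $p_{ji}>0$, $\gamma_k>0$ and $d:=\Pr[A_{ji}^{(k)}]>0$. Then $x_{ji}>0$, and*

$$d\Big(\frac d{x_{ji}}-(e-1)\Big)\le\frac{aB}{\gamma_k}\,\omega_{ji}^{(k)}.$$

*Proof.* Write $A=A_{ji}^{(k)}$. On $A$ the fine is positive, and

$$\frac{at_i}{F_{ji}}\le(e-1)+\frac{aB\,t_i}{\gamma_kR_j^{(k)}}.$$

Since $p_{ji}>0$, we have $u_{ji}\ge0$. Hence $x_{ji}\ge\mathbb E[\mathbf 1_AF_{ji}/(at_i)]>0$. By Cauchy–Schwarz,

$$d^2\le\mathbb E\Big[\mathbf 1_A\frac{F_{ji}}{at_i}\Big]\,\mathbb E\Big[\mathbf 1_A\frac{at_i}{F_{ji}}\Big]\le x_{ji}\Big((e-1)d+\frac{aB}{\gamma_k}\omega_{ji}^{(k)}\Big).\qquad∎$$

*Proof of Theorem 4(a).* Drop the index $j$, and put $Y_i=np_i$. Suppose $Y_i>3$. Then $n\ge4$ and $(n-1)p_i>2$, so

$$x_i\le\exp\big(-(n-1)(p_i+p_i^2/2)\big)\le e^{-Y_i}.$$

Use Lemma 2 with $k=2$. Setting $M=(n-2)p_i\ge Y_i/2>3/2$, we have

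$$1-d=(1-p_i)^{n-2}(1+M)\le(1+M)e^{-M}<0.56.$$

Therefore

$$B\omega_i^{(2)}\ge0.44\,(0.44\,e^{Y_i}-1.72)\ge0.15\,e^{Y_i}\ge8(Y_i-3).$$

The middle step uses $e^{Y_i}>20$, and the last uses $e^{Y_i-4}\ge Y_i-3$. By (6), $\sum_i(Y_i-3)^+\le B/8$. Since $\sum_iY_i=B$,

$$\mathbb E|U|\ge\sum_i(1-e^{-Y_i})\ge\frac{1-e^{-3}}3\sum_i\min(Y_i,3)\ge\frac{1-e^{-3}}3\cdot\frac{7B}8>\frac B4.\qquad∎$$

*Proof of Theorem 4(b).* We use $k=1$ and omit the superscript. For $p_{ji}>0$, let $y_{ji}=\ln(1/x_{ji})$, which is finite by Lemma 2.

**Crediting each copy.** Let $K_{ji}$ count the proposers other than $j$ who include $i$. Dividing one unit of credit among the includers of $i$ gives

$$\Pr[i\in U]=\sum_jp_{ji}\,\mathbb E\frac1{1+K_{ji}}=\sum_jp_{ji}\int_0^1\prod_{h\ne j}(1-zp_{hi})\,dz\ge\sum_jp_{ji}\frac{1-e^{-y_{ji}}}{y_{ji}}.\tag{7}$$

The last step uses $1-zp\ge(1-p)^z$, and the fraction is read as $1$ when $y_{ji}=0$. For $y_{ji}\le1$, the fraction is at least $1-1/e$.

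**The loss on a crowded copy.** For $y=1+z>1$, we claim that

$$(1-1/e)y-(1-e^{-y})\le\tfrac16(1-e^{-y})(e^y-e).\tag{8}$$

The left side equals $(1-1/e)z-(1-e^{-z})/e$, which is at most $(1-2/e)z+z^2/(2e)$. The product on the right satisfies

$$(1-e^{-y})(e^y-e)=(e-1)(e^z-1)+(e^z+e^{-z}-2)\ge(e-1)z+\tfrac{e+1}2z^2.$$

Since $6(1-2/e)<e-1$ and $6/e<e+1$, the claim follows.

With $d=1-e^{-y_{ji}}$, that product is exactly the left side of Lemma 2. Combining the lemma with (7) and (8) yields

$$\Big(1-\frac1e\Big)B-\mathbb E|U|\le\frac{aB}{6(1-a)}\,Z,\qquad Z=\sum_{(j,i):\ p_{ji}>0,\ y_{ji}>1}\frac{p_{ji}\,\omega_{ji}}{y_{ji}}.$$

**Summing the losses.** In a symmetric equilibrium, $y_{ji}\ge(n-1)p_{ji}$. So (6) gives $Z\le n/(n-1)$.

In general, every pair in the sum has $\sum_hp_{hi}\le y_{ji}+1<2y_{ji}$. Hence $Z\le2\sum_i\max_j\omega_{ji}$. In each outcome, take two proposers with the smallest values of $R_j^{(1)}$. For every $i$, one of these two maximizes $\mathbf 1_{A_{ji}}t_i/R_j^{(1)}$ over $j$. This is because, for $i\in U$, the event $A_{ji}$ fails for at most one $j$. The terms of each of the two proposers sum over $i$ to at most $1$. Taking expectations gives $\sum_i\max_j\omega_{ji}\le2$, and so $Z\le4$. ∎

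### 7.3 Censorship Resistance

*Proof of Theorem 4(c).* Take a target contract and a symmetric equilibrium with $p_c\le p^*$ and threshold $\lambda$. If $\lambda>0$, then (5) gives $p_i\le f_i^{\rm DP}(\lambda/a)$ for $i\ne c$, while $\sum_{i\ne c}p_i\ge\ell-p^*$. So $\lambda\le a\mu_{-c}$ in all cases.

We have $(1-p_c)^{n-1}\ge s^{1-1/n}$. By condition 2 and (5), the expected bribe for omitting $c$ satisfies

$$w\ge a\Big(s^{1-1/n}t_c-\frac{1-s^{1-1/n}}{e-1}\,t_c-\mu_{-c}\Big).$$

The expenditure is at least $ns^{1/n}w$. Since $s^{1/n}-s\le1-s$, this proves the bound when $C_c^{\rm DP}>0$. Otherwise the bound is trivial. ∎

*Proof of Theorem 4(d).* Consider the following deviation. Whenever a proposer's sub-block omits $c$, she overwrites a uniformly random one of her $\ell$ slots with $c$. Bribes are non-negative, so her equilibrium expected bribe is at least the expected increase in her TFM payment under this deviation. We sum these $n$ unilateral increases in each outcome.

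Removing transaction $i$ costs her $at_i$ if she is its sole includer, and otherwise costs nothing. Averaged over slots, these losses total at most $aB\bar t/\ell=an\bar t$.

If $c\notin U$, adding $c$ gains each proposer $at_c$. If $c\in U$, it loses each at most $at_c/(e-1)$. The first case has probability at least $s$, so the expected total increase is at least

$$an\Big(s-\frac{1-s}{e-1}\Big)t_c-an\bar t.\qquad∎$$

**Remark 2 (consequences for eCR).** The user pays $\beta+t_c$. By part (c), the top-bidder eCR is at least $an(es-1)/(e-1)$. For fixed $a$ and $s>1/e$, Corollary 1 shows that no per-transaction TFM combines this with constant throughput.

The protection extends beyond top bidders. For $s=0.9$, part (d) gives every transaction with $t_c\ge2\bar t$ an eCR of at least $0.34\,an\,t_c/(\beta+t_c)$.

Linear growth of the bribery cost is the most one can have. Under any TFM, a bribe exceeding the sum of all tips makes omission dominant, so $C_c\le n\sum_it_i$.

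We do not claim to dominate DP in the ratio eCR. For $s=1$, part (c) guarantees an $a\beta/(\beta+t_c)$ fraction of DP's ratio. When $\beta$ is small, DP's ratio can be far larger, because its duplicated transactions pay no tip.

## 8 Conclusion

In the shared-mempool model with exogenous tips and symmetric equilibria, we showed that:

1. Anonymous conditional bribes on the target are no cheaper than unconditional ones for admissible TFMs.
2. DP is optimal among admissible linear monotone TFMs, for throughput and for eCR against full censorship. Its worst-case throughput is at most $2/n$.
3. Per-transaction TFMs with linear top-bidder eCR can guarantee throughput $(1+o(1))/\ln n$, and no more.
4. Pooling gives constant throughput on every mempool, with a cost of full censorship at least that of DP.

Three questions remain. The first is whether a TFM can approach throughput $1-1/e$ while keeping all of DP's bribery cost; the pooled TFM gives up a constant factor to do so. The second is how pooling interacts with strategic bidding and routing, as modeled in [6], and with collusion. The third is whether comparable guarantees hold when proposers have private mempools.

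## References

[1] A. Saraf, I. Kaklamanis, S. Wadhwa, F. Elsheimy. Price of Censorship: Censorship Resistance and Throughput under Rational Concurrent Proposers. AFT 2026. arXiv:2607.16995.

[2] Y. Lewenberg, Y. Sompolinsky, A. Zohar. Inclusive Block Chain Protocols. Financial Cryptography and Data Security, 2015.

[3] S. Müller, A. Reiffers-Masson. Game-Theoretic Analysis of Transaction Selection in DAG-Based Distributed Ledgers. arXiv:2605.07387.

[4] S. Collet, A. Korman. Intense Competition can Drive Selfish Explorers to Optimize Coverage. SPAA 2018. arXiv:1805.01319.

[5] P. Garimidi, L. Heimbach, T. Roughgarden. Transaction Fee Mechanism Design for Leaderless Blockchain Protocols. arXiv:2505.17885.

[6] J. Milionis, K. Babel. Bayesian Analysis of Inclusion Transaction Fee Mechanisms with Multiple Concurrent Proposers. arXiv:2610.26570.

[7] M. J. Bailey. The Demand Revealing Process: To Distribute the Surplus. Public Choice 91, 1997.

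[8] R. Cavallo. Optimal Decision-Making with Minimal Waste: Strategyproof Redistribution of VCG Payments. AAMAS 2006.

[9] E. Fox, M. Pai, M. Resnick. Censorship Resistance in On-Chain Auctions. AFT 2023. arXiv:2301.13321.

[10] A.-P. Stouka, J. Ma, T. Thiery. Multiple Proposer Transaction Fee Mechanism Design: Robust Incentives Against Censorship and Bribery. 2025.

[11] M. Bahrani, M. Neuder, S. M. Weinberg. Adversarial Procurement in Blockchains. CCS 2026. arXiv:2605.05559.

[12] J. Nash. Non-Cooperative Games. Annals of Mathematics 54, 1951.
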